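# Limits of Thresholding for Regression on Anisotropic Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise polynomial regression estimators on isotropic dyadic partitions can be obtained by complexity regularization or by thresholding an orthogonal expansion. We ask how far the second method extends to anisotropic partitions. If the regression function can be approximated to order $N^{-s}$ on $N$ anisotropic cells, complexity regularization attains the squared error $m^{-2s/(2s+1)}$ from $m$ observations, up to a logarithm. We construct a continuous design density on the square, arbitrarily close to one, for which coefficient shrinkage in an empirically orthonormal basis has worst case error at least $m^{-4s/(6s+1)}$, up to logarithms, for every $s>1/2$. The error is measured in the empirical norm, the basis may depend on the design points but not on the responses, and no postprocessing is applied. The exponent is sharp: for all densities bounded above and below, a universal orthogonal thresholding estimator comes arbitrarily close to it in probability. For these densities a nonorthogonal basis removes the loss. For general marginals it does not: in dimension $O(\varepsilon^{-2})$, and for a marginal depending on $m$ and $s$, the lower bound holds for all stable bases up to a factor $m^{-\varepsilon}$.

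**Key Words:** Regression, anisotropic partitions, thresholding, lower bounds, orthonormal bases, frames

**AMS Subject Classification:** 62G08, 62G20, 41A25, 41A46

## 1 Introduction

Regression functions met in applications often vary quickly in some coordinates and slowly in others, and the relevant coordinates may change from place to place. Partitions into boxes of arbitrary aspect ratio capture this behavior, but an estimator has to search among them. Thresholding avoids the search. The data are expanded once, in a system chosen before the responses are seen, and small coefficients are discarded. Our subject is the accuracy that is lost by this simplification.

Let $X=[0,1)^d$, $d\ge2$, and let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. The design $\mathbf x=(x_1,\dots,x_m)$ has empirical measure $\rho_m$. We write $\|\cdot\|$ for the norm of $L_2(\rho_X)$, and $\|\cdot\|_m$, $\langle\cdot,\cdot\rangle_m$ for the norm and inner product of $L_2(\rho_m)$.

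Binev, Cohen, Dahmen and DeVore [4] analyze complexity regularization for both isotropic and anisotropic dyadic splits. They also present a thresholding algorithm, which is better suited to online use and, under conditions on the degree or on $\rho_X$, yields estimates in probability. That algorithm is given for isotropic splits only. One might hope to extend it by choosing a richer orthogonal system. The outcome is governed by the exponents

$$r(s):=\frac{2s}{2s+1},\qquad r^*(s):=\frac{4s}{6s+1}.\tag{1.1}$$

The first is the squared error exponent of complexity regularization for approximation order $s$. One has $r^*(s)<r(s)$ exactly when $s>1/2$, and $r^*(s)<2/3$ for all $s$. We prove the following for estimators that shrink coefficients in a basis chosen from the design, without postprocessing. The lower bounds refer to the empirical norm.

(i) For one continuous density, arbitrarily close to one, no orthonormal basis gives an exponent better than $r^*(s)$ for any $s>1/2$.

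(ii) For all densities bounded above and below, orthogonal thresholding comes arbitrarily close to the exponent $\min\{r(s),r^*(s)\}$ in probability, without knowing $s$ or the density. A stable nonorthogonal basis comes arbitrarily close to $r(s)$.

(iii) For $s>1/2$, in dimension $O(\varepsilon^{-2})$, there are marginals depending on $m$ and $s$ for which no stable basis gives an exponent better than $r^*(s)+\varepsilon$.

The priors and estimators are defined in § 2, and § 3 places the results among earlier work. Statements (i), (ii) and (iii) are proved in § 4, § 5 and § 6. We close in § 7 with the questions that remain.

## 2 Priors and Estimators

A partition of $X$ is *admissible* if it arises by repeatedly halving a cell in one coordinate direction. Fix a degree $K\ge0$ and let $\mathcal S^K_\Lambda$ be the space of piecewise polynomials of degree $K$ on $\Lambda$. Put

$$\sigma_N(f):=\inf_{\#\Lambda\le N}\ \inf_{S\in\mathcal S_\Lambda^K}\|f-S\|,\qquad \Theta^s:=\{f:\ |f|\le1,\ \sigma_N(f)\le N^{-s}\text{ for all }N\ge1\},$$

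where $\Lambda$ runs over admissible partitions. Upper bounds will be proved on $\Theta^s$.

Lower bounds will be proved on a subclass $\Theta_0^s$. It consists of those $f$ with $|f|\le1/2$ which belong to $\Theta^s$ already for $K=0$, and which for every $j\ge0$ lie within $2^{-j/4}$ of the piecewise constants on the uniform grid of side $2^{-j}$. The last requirement is the auxiliary hypothesis $f\in\mathcal A^\gamma$ of [4], with $\gamma=1/(4d)$. Approximating $f$ either by zero or by itself gives the following criterion.

**Remark 2.1** *Suppose that $|f|\le1/2$ and that $f$ is piecewise constant both on an admissible partition with at most $N_0$ cells and on the uniform grid of side $2^{-l}$. If $\|f\|\le\min\{N_0^{-s},2^{-l/4}\}$, then $f\in\Theta^s_0$.*

Let $\Phi=(\varphi_k)$ be a basis of $L_2(\rho_m)$, with dual basis $(\tilde\varphi_k)$, such that

$$\Gamma^{-1}\|g\|_m^2\le\sum_k\langle g,\varphi_k\rangle_m^2\le\Gamma\|g\|_m^2,\qquad g\in L_2(\rho_m).\tag{2.1}$$

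The basis may depend on $\mathbf x$, $\rho_X$ and $s$, but not on the responses or on $f_\rho$. A *$\Gamma$-stable shrinkage estimator* has the form

$$f_{\mathbf z}=\sum_k\lambda_k(\mathbf z)\,c_k(\mathbf z)\,\tilde\varphi_k,\qquad c_k(\mathbf z):=\frac1m\sum_{i=1}^my_i\varphi_k(x_i),\tag{2.2}$$

where the $\lambda_k(\mathbf z)\in[0,1]$ are arbitrary measurable functions of all the data. If $\Gamma=1$ the basis is orthonormal, and we call the estimator *orthogonal*.

Hard, soft, block and tree thresholding are of this form. In particular, the algorithm of [4, § 4.1] is an orthogonal shrinkage estimator before its final truncation, which is inactive for $K=0$. Note also that $\|f_{\mathbf z}\|_m\le\Gamma$. Our lower bounds in expectation therefore exclude better rates with confidence $1-O(1/m)$ as well.

Following Donoho and Johnstone [11], we define the *ideal risk* of a countable system $\Phi\subset L_2(\mu)$ by

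$$\mathcal R_m(f,\Phi,\mu):=\sum_k\min\Big\{\langle f,\varphi_k\rangle_\mu^2,\ \frac{\|\varphi_k\|_\mu^2}m\Big\}.\tag{2.3}$$

In all lower bounds the responses are $y=f(x)\pm\frac12$, with an independent fair sign. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the fixed parameters of the statement at hand, and $A\sim B$ if both $A\lesssim B$ and $B\lesssim A$.

Two elementary lemmas will be needed. Both rest on the Paley–Zygmund inequality, which gives for independent fair signs $\epsilon_i$

$$\mathbb P\Big\{\Big(\sum a_i\epsilon_i\Big)^2\ge\frac12\sum a_i^2\Big\}\ge\frac1{12}.\tag{2.4}$$

**Lemma 2.2** *For these responses, every estimator (2.2) satisfies $\mathbb E(\|f-f_{\mathbf z}\|_m^2\,|\,\mathbf x)\ge c\,\Gamma^{-1}\mathcal R_m(f,\Phi,\rho_m)$ with an absolute constant $c>0$.*

**Proof:** Write $c_k(\mathbf z)=c_k+Z_k$, where $c_k=\langle f,\varphi_k\rangle_m$. Given $\mathbf x$, the variable $Z_k$ is a sum as in (2.4), with variance $\|\varphi_k\|_m^2/(4m)$. With probability at least $1/24$ we have $c_kZ_k\le0$ and $Z_k^2\ge\|\varphi_k\|_m^2/(8m)$. In that case $|c_k-\lambda(c_k+Z_k)|\ge\min\{|c_k|,|Z_k|\}$ for all $\lambda\in[0,1]$. Sum over $k$ and apply (2.1) to $f-f_{\mathbf z}$. □

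**Lemma 2.3** *For finitely many independent symmetric variables $Z_\nu$ and $t>0$,*

$$\mathbb E\min\Big\{\Big(\sum Z_\nu\Big)^2,t^2\Big\}\ge\frac1{48}\min\Big\{t^2,\sum\mathbb E\min\{Z_\nu^2,t^2\}\Big\}.$$

**Proof:** Put $\zeta_\nu=\min\{Z_\nu^2/t^2,1\}$. Conditioning on the $|Z_\nu|$ and using (2.4), we bound the left side below by $\frac{t^2}{24}\mathbb E\min\{1,\sum\zeta_\nu\}$. This expectation is at least $1-\prod(1-\mathbb E\zeta_\nu)\ge\frac12\min\{1,\sum\mathbb E\zeta_\nu\}$. □

## 3 Comparison with Known Results

Complexity regularization over anisotropic dyadic partitions was studied by Donoho [10] as the selection of a best basis from a library. See [1, 7, 18] for later developments. By [4, § 3.2.2], it gives on $\Theta_0^s$, for every marginal,

$$\mathbb E\|f_\rho-f_{\mathbf z}\|^2\lesssim\Big(\frac{\log m}m\Big)^{r(s)}.\tag{3.1}$$

The same rate holds in the empirical norm, by a standard argument that we recall. Minimize $\|y-S\|_m^2+\kappa\,\#\Lambda\log m/m$ over $\Lambda$ and $S\in\mathcal S^K_\Lambda$, and fix a competitor $S^*$ with $N$ cells. There are at most $(4d)^n$ admissible partitions with $n$ cells. Hoeffding's inequality and a net in each space $\mathcal S^K_\Lambda+\mathbb RS^*$ therefore give, with probability $1-1/m$,

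$$|\langle y-f_\rho,S-S^*\rangle_m|\lesssim\sqrt{\#\Lambda\log m/m}\,\|S-S^*\|_m\quad\text{for all }\Lambda,\ S\in\mathcal S^K_\Lambda.$$

For large $\kappa$, comparison with $S^*$ yields $\|f_\rho-f_{\mathbf z}\|_m^2\lesssim\|f_\rho-S^*\|_m^2+N\log m/m$. One then takes expectations and optimizes $N$.

Under Lebesgue measure a library is not needed for anisotropic adaptation: Neumann and von Sachs [15] obtain it by thresholding in one tensor product wavelet basis. Least squares in such bases from random samples is studied in [14]. For isotropic partitions, orthogonal atoms adapted to an unknown marginal are provided by [5, 6]. Our results say that these two features cannot in general be combined.

Classical lower bounds valid for all orthonormal bases embed a hypercube in the prior [9]. They reflect the size of the prior, and do not separate thresholding from (3.1). Our argument counts the information in the Gram matrix of the prior instead. It is related to Valiant's matrix rigidity [17], and its block structure resembles the hard instances for graph sketches in [2]. In § 5 we use the stability analysis of least squares from [8] and Kato's idea of transporting subspaces along a path [12]. In § 6 we adapt the collision count for expanders from [3]. We know of no earlier appearance of the exponent $r^*(s)$ in this problem.

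## 4 An Obstruction for Orthogonal Atoms

We allow any finite smoothness $\alpha\ge0$ of the density, with $C^0$ denoting the continuous functions. Put

$$r^*_\alpha(s):=\frac{4s+\alpha(4s+1)}{6s+1+\alpha(4s+1)},\qquad\text{so that } r_0^*=r^*.$$

**Theorem 4.1** *Let $\alpha\ge0$ and $\eta>0$. There is a probability density $\omega$ on $X$ with $\|\omega-1\|_{C^\alpha}\le\eta$ such that, for $d\rho_X=\omega\,dx$, every $s>1/2$ and all sufficiently large $m$, the following holds. Every orthogonal shrinkage estimator satisfies*

$$\sup_{f\in\Theta_0^s}\mathbb E\|f-f_{\mathbf z}\|_m^2\ge c\,(\log m)^{-2s-5}\,m^{-r^*_\alpha(s)}.\tag{4.1}$$

*The same bound holds for $\sup_{f\in\Theta^s_0}\mathcal R_m(f,\Phi,\rho_X)$, for every orthonormal basis $\Phi$ of $L_2(\rho_X)$. Here $c=c(s,\alpha,\eta)>0$.*

Since $r^*_\alpha(s)<r(s)$ for $s\ge\alpha+1$, no finite smoothness of the density removes the loss for all $s$.

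There is also a deterministic consequence. If $e_N(f,\Phi)$ denotes the error of best $N$-term approximation in an orthonormal basis, then $\mathcal R_m\le N/m+e_N^2$. Take $\alpha=0$ and choose $m$ so that $N/m$ is about half the right side of (4.1). This gives

$$\sup_{f\in\Theta_0^s}e_N(f,\Phi)\gtrsim N^{-\frac{2s}{2s+1}}(\log N)^{-C}\tag{4.2}$$

for every orthonormal basis of $L_2(\rho_X)$, with $C=C(s)$. Thus the order stays below one in every such basis, however large $s$ is.

### 4.1 The Density

Only the first two coordinates are used. A square or strip in the plane is identified with its product with $[0,1)^{d-2}$. Let $\mathcal D_l$ be the set of dyadic squares of side $2^{-l}$. Fix $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$ and $\int\psi=1/2$, and let $\psi_Q$ be its copy on $Q$, with the same height. Define

$$w:=1+\sum_{l\ge1}\theta_l\sum_{Q\in\mathcal D_l}\xi_Q\psi_Q,\qquad\theta_l:=\theta\,2^{-\alpha l}l^{-2},\qquad\omega:=w\Big/\!\int w,\tag{4.3}$$

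where the $\xi_Q$ are independent and uniform on $[-1,1]$. The $l$-th layer has $C^\alpha$ norm $\lesssim\theta l^{-2}$. For small $\theta$, every realization therefore satisfies $|w-1|\le1/4$ and $\|\omega-1\|_{C^\alpha}\le\eta$.

For integers $a\ge0$ and $b\ge1$ put

$$n=4^a,\qquad D=2^b,\qquad l=a+b,\qquad t=\theta_l/D,$$

so that $nD^2=4^l$. Cut each of the $n$ squares of $\mathcal D_a$ into $D$ equal vertical strips, and also into $D$ equal horizontal strips. This gives two partitions $\mathcal U$ and $\mathcal V$, each with $nD$ cells. For a strip $U$ let $u_U:=\sqrt{nD}\,\chi_U$. For a measure $\mu$ let

$$G(\mu):=\big(\langle u_U,u_V\rangle_\mu\big)_{U\in\mathcal U,V\in\mathcal V}=\big(nD\,\mu(U\cap V)\big)_{U,V}.$$

This matrix has $n$ diagonal blocks of size $D\times D$, whose entries correspond to the squares of $\mathcal D_l$. By (4.3),

$$G(w\,dx)=G_0+\tfrac t2\,\Xi,\tag{4.4}$$

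where $\Xi$ is block diagonal with entries $\xi_Q$, $Q\in\mathcal D_l$, and $G_0$ depends only on the other layers.

We measure a matrix $M$ with singular values $s_i(M)$ by

$$\Psi(M):=\sum_i\min\{s_i(M)^2,D\}=\min_L\big\{\|M-L\|_F^2+D\operatorname{rank}L\big\}.$$

The second expression shows that $\sqrt\Psi$ is 1-Lipschitz for the Frobenius norm, and that $\Psi(\sum_{i\le k}M_i)\le k\sum_{i\le k}\Psi(M_i)$. Since $\min\{x^2,D\}\le\sqrt D\,x$ for $x\ge0$, we also have

$$\Psi(RS^T)\le\sqrt D\,\|R\|_F\|S\|_F.\tag{4.5}$$

**Lemma 4.2** *Let $c_1=10^{-4}$. For large $l$ and every fixed matrix $M$,*

$$\mathbb P\{\Psi(\Xi-M)\le c_14^l\}\le\exp(-c_14^l).$$

**Proof:** Let $\Xi'$ be an independent copy of $\Xi$ and $W=\Xi-\Xi'$. Then $\mathbb E\operatorname{tr}WW^T=\frac23nD^2$. In $\operatorname{tr}(WW^T)^2$ at most $2nD^3$ terms have nonzero mean, and each is at most $16$. For $x\ge0$,

$$\min\{x,D\}\ge\frac1{96}\Big(x-\frac{x^2}{96D}\Big).$$

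Hence $\mathbb E\Psi(W)\ge4^l/288$, and so $\mathbb E\Psi(\Xi-M)\ge4^l/1152$.

A uniform variable on $[-1,1]$ is a 1-Lipschitz function of a standard Gaussian. Thus $F=\sqrt{\Psi(\Xi-M)}$ is a 1-Lipschitz function of a standard Gaussian vector. Such a function has variance at most one and satisfies $\mathbb P\{F\le\mathbb EF-u\}\le e^{-u^2/2}$, see [13]. For large $l$ it follows that $\mathbb EF\ge2^l/35$, and we take $u=2^l/70$. □

**Lemma 4.3** *There are $c_2>0$ and a realization of (4.3) such that, for all large $l$ and all $a+b=l$,*

$$\Psi\Big(\tfrac2t\big(G(w\,dx)-AB^T\big)\Big)>c_14^l\tag{4.6}$$

*whenever $A$ and $B$ have entries in $t\mathbb Z\cap[-2,2]$ and together at most $c_24^l/l$ nonzero entries.*

**Proof:** Let $k=\lfloor c_24^l/l\rfloor$. Deleting or adding columns that vanish in both matrices, we may assume that each has $k$ columns. The number of pairs is then at most $(2nDk(4/t+1))^k\le e^{Ckl}$, because $\log(1/t)\lesssim l$. Choose $c_2$ so that this is at most $\exp(c_14^l/2)$.

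Condition on the other layers, and use (4.4) and Lemma 4.2. The probability that (4.6) fails at level $l$ for some $a$, $A$, $B$ is at most $l\exp(-c_14^l/2)$. The Borel–Cantelli lemma completes the proof. □

We fix such a realization from now on.

### 4.2 Sparse Coefficients Would Compress the Gram Matrix

In each square of $\mathcal D_a$ choose independently a uniform vertical strip $U_\nu$ and a fair sign $\epsilon_\nu$, and put $F=\sum_{\nu=1}^n\epsilon_\nu u_{U_\nu}$. Define $F'$ in the same way with horizontal strips.

**Lemma 4.4** *There are $c_3,c_4>0$ with the following property. Let $l$ be large and suppose that*

$$\Big|\mu(Q)-\int_Qw\,dx\Big|\le c_3\theta_l4^{-l},\qquad Q\in\mathcal D_l.\tag{4.7}$$

*Then every orthonormal basis $(\varphi_k)$ of $L_2(\mu)$ satisfies*

$$\mathbb E\sum_k\Big(\min\{\langle F,\varphi_k\rangle_\mu^2,t^2\}+\min\{\langle F',\varphi_k\rangle_\mu^2,t^2\}\Big)\ge c_4\frac{nDt^2}l.\tag{4.8}$$

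**Proof:** Suppose that (4.8) fails, and set

$$\zeta_k:=\frac1D\sum_{U\in\mathcal U\cup\mathcal V}\min\{\langle u_U,\varphi_k\rangle_\mu^2,t^2\}.$$

With $\delta=48c_4$, Lemma 2.3 gives $\sum_k\min\{t^2,\zeta_k\}\le\delta nDt^2/l$. Call $k$ *heavy* if $\zeta_k>t^2$ and *light* otherwise. There are at most $\delta nD$ heavy indices, and

$$\sum_{k\text{ light}}\ \sum_{U\in\mathcal U\cup\mathcal V}\min\{\langle u_U,\varphi_k\rangle_\mu^2,t^2\}\le\delta t^24^l/l.\tag{4.9}$$

Let $\mathbf U$ and $\mathbf V$ be the matrices of light coefficients of the $u_U$, with rows indexed by $\mathcal U$ and $\mathcal V$. By Parseval's identity,

$$G(\mu)=L+\mathbf U\mathbf V^T,\qquad\operatorname{rank}L\le\delta nD.$$

The functions $u_U$ within either family are orthogonal, and have squared norm at most $2$ by (4.7). Hence $\mathbf U$ and $\mathbf V$ have operator norm at most $\sqrt2$.

Round all their entries toward zero to multiples of $t$, and write $\mathbf U=A+R$, $\mathbf V=B+S$, where $A$ and $B$ are the rounded matrices. By (4.9), $A$ and $B$ have together at most $\delta4^l/l$ nonzero entries, and $\|R\|_F^2+\|S\|_F^2\le\delta t^24^l$. Now

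$$G(w\,dx)-AB^T=\big(G(w\,dx)-G(\mu)\big)+L+R\mathbf V^T+\mathbf US^T-RS^T.$$

The first matrix on the right has at most $4^l$ nonzero entries, each bounded by $c_3t$. We multiply by $2/t$ and bound $\Psi$ by the rank for the second term, by (4.5) for the last, and by the Frobenius norm for the others. Since $t\sqrt D\le1$, the left side of (4.6) is at most

$$5\,(4c_3^2+\delta+8\delta+\delta)\,4^l.$$

For small $c_3$ and $c_4$ this contradicts Lemma 4.3. □

**Proof of Theorem 4.1:** Put $b=\lceil4sa\rceil$, and let $a$ be the smallest positive integer with $4^{\alpha l}nD^3\ge m$. Then

$$n^{2s}\le D\le2n^{2s},\qquad4^l\sim n^{4s+1},\qquad4^{\alpha l}nD^3\sim m,\qquad t^2\le nD/m.\tag{4.10}$$

Let $\vartheta=\frac12(b+1)^{-s}$, and let $f$ be $\vartheta F/\sqrt{nD}$ or $\vartheta F'/\sqrt{nD}$, each with probability $1/2$. Isolating one strip in a square takes $b$ splits. So $f$ is piecewise constant on an admissible partition with $n(b+1)$ cells, as well as on the grid of side $2^{-l}$. Moreover $|f|\le\vartheta$, $\|f\|^2\le2\vartheta^2/D$ and $a\le b$. By Remark 2.1, $f\in\Theta_0^s$.

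The measure $\mu=(\int w)\rho_X$ satisfies (4.7) trivially. By Bernstein's inequality, $\mu=(\int w)\rho_m$ violates it with probability at most $2\cdot4^l\exp(-c\,\theta_l^2m4^{-l})$. This tends to zero, since $\theta_l^2m4^{-l}\sim Dl^{-4}$.

The factor $\int w\in[3/4,5/4]$ affects only constants. Thus, for $\rho_X$, and for $\rho_m$ whenever (4.7) holds, Lemma 4.4 and (4.10) show that the average of $\mathcal R_m$ over $f$ is at least a constant times

$$\frac{\vartheta^2}{nD}\cdot\frac{nDt^2}l\ \sim\ l^{-2s-5}\,4^{-\alpha l}D^{-2}\ \sim\ (\log m)^{-2s-5}m^{-r^*_\alpha(s)}.$$

This proves the assertion for $\rho_X$. Since $f$ is drawn independently of $\mathbf x$, and hence of the empirical basis, (4.1) follows from Lemma 2.2. □

**Remark 4.5** Take $\alpha=0$, $a=0$, $\vartheta=1/2$ and the smallest $D=2^b$ with $D^3\ge m$. The same proof shows that every orthogonal shrinkage estimator has risk $\gtrsim m^{-2/3}(\log m)^{-5}$ at some $f=\pm\frac12\chi_U$, where $U$ is a single dyadic box. Complexity regularization estimates these functions with risk $O((\log m)^2/m)$.

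## 5 Matching Estimates in Probability for Bounded Densities

We now consider all marginals of the form

$$d\rho_X=\omega\,dx,\qquad C_0^{-1}\le\omega\le C_0.\tag{5.1}$$

They satisfy Assumption A of [4], and include those constructed in § 4.

**Theorem 5.1** *Fix $K$ and $0<\varepsilon\le1$.*

*(i) There is an orthogonal hard thresholding estimator, using no knowledge of $s$, $\omega$ or $C_0$, such that under (5.1), for all $s,\beta>0$ and $f_\rho\in\Theta^s$,*

$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z}\|^2+\|f_\rho-f_{\mathbf z}\|_m^2>Cm^{-\min\{r(s),r^*(s)\}+\varepsilon}\Big\}\le Cm^{-\beta}.\tag{5.2}$$

*(ii) There is a $2C_0$-stable hard thresholding estimator, using no knowledge of $s$ or of $\omega$ beyond $C_0$, for which (5.2) holds with $r(s)$ in place of the minimum.*

*In both cases $C=C(s,\beta,\varepsilon,K,d,C_0)$.*

We shall orthogonalize a tensor product basis with respect to the empirical inner product. Because only a bounded number of widely separated scales is used, this can be done stably in $L_p$ for all $1<p\le2$. Throughout this section $m$ is large, and $\|\cdot\|_p$ and $(\cdot,\cdot)$ refer to Lebesgue measure.

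### 5.1 The Algorithm

Let $\delta=\varepsilon/(2d+2)$, let $q$ be the power of two in $[m^\delta,2m^\delta)$, and let $J$ be the largest integer with $q^J\le m^{1-\delta}$. Note that $J\le1/\delta$.

For $a\in\mathbb N_0^d$, a *box of shape $a$* is a dyadic box with sides $q^{-a_1},\dots,q^{-a_d}$. Put $|a|=\sum a_i$. Let $M_a$ denote averaging over these boxes. Let $E_a$ be the $L_2(dx)$-projection onto the functions which on each such box are polynomials of degree at most $K$ in each variable. The kernel of $E_a$ is bounded in modulus by a constant times that of $M_a$. With $E_a=0$ if some $a_i<0$, set

$$\Delta_a:=\sum_{e\in\{0,1\}^d}(-1)^{|e|}E_{a-e},\qquad P_j:=\sum_{|a|\le j}\Delta_a,\qquad V_j:=\operatorname{Ran}P_j,\qquad V:=V_J.$$

The $\Delta_a$ are mutually orthogonal projections that sum to the identity, and $\operatorname{Ran}E_a\subset V_{|a|}$. For $j\le J$ one has $\dim V_j\lesssim q^j$.

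The range of $\Delta_a$ splits orthogonally over the boxes of shape $((a_i-1)_+)_i$, which we call *parent boxes*. Each has volume at most $q^{d-|a|}$ and carries a space of dimension $\lesssim q^d$. Choosing an orthonormal basis in each of these spaces gives an $L_2(dx)$-orthonormal basis $(h_k)$ of $V$. For $h_k\in\operatorname{Ran}\Delta_a$ we have $\|h_k\|_\infty\lesssim q^{|a|/2}$. Hölder's inequality on each parent box therefore yields

$$\sum_k|(u,h_k)|^p\lesssim q^d\,q^{j(1-p/2)}\|u\|_p^p,\qquad u\in V_j,\quad 1\le p\le2.\tag{5.3}$$

Define $G:V\to V$ by $(Gu,v)=\langle u,v\rangle_m$. If $G$ is singular we put $f_{\mathbf z}=0$. Otherwise let $G_t=(1-t)I+tG$ for $0\le t\le1$. Let $Q_j(t)$ be the projection of $V$ onto $V_j$ that is orthogonal for $(G_t\cdot,\cdot)$, and let $R_j=Q_j-Q_{j-1}$, with $Q_{-1}=0$. Define

$$Z:=G_t^{-1}(G-I),\qquad H:=\sum_{i<j}R_iZR_j+\frac12\sum_jR_jZR_j,$$

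and solve the linear equation

$$Y'(t)=-H(t)Y(t),\qquad Y(0)=I.\tag{5.4}$$

Since $H$ preserves each $V_j$, so do $Y(t)$ and its inverse. For the inner product $(G_t\cdot,\cdot)$, the operator $Z$ is self-adjoint and $H+H^*=Z$. Hence the derivative of $(G_tYu,Yv)$ vanishes. Writing $Y=Y(1)$ from now on, we obtain

$$\langle Yu,Yv\rangle_m=(u,v),\qquad u,v\in V.\tag{5.5}$$

**Algorithm:** *For (i), take $\varphi_k=\tilde\varphi_k=Yh_k$. For (ii), take $\varphi_k=G^{-1}h_k$ and $\tilde\varphi_k=h_k$, and return zero unless the spectrum of $G$ lies in $[(2C_0)^{-1},2C_0]$. In (2.2), keep the terms with*

$$|c_k(\mathbf z)|>\tau_m\|\varphi_k\|_m,\qquad\tau_m:=\frac{\log m}{\sqrt m},$$

*and discard the others.*

To obtain a basis of all of $L_2(\rho_m)$ satisfying (2.1), we add an orthonormal basis of the orthogonal complement of $V$, and always discard its coefficients.

### 5.2 Stability of the Orthogonalization

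**Lemma 5.2** *Let $C_0^{-1}\le w\le C_0$ and $j\le J$. Then $\|u\|_p\lesssim\|P_j(wu)\|_p$ for all $u\in V_j$ and $1\le p\le\infty$.*

**Proof:** Let $T$ be the operator $u\mapsto P_j(wu)$ on $V_j$. Since $T^{-1}P_j$ is symmetric and $P_j$ is bounded on $L_\infty$, duality and interpolation reduce the claim to $p=\infty$.

Put $g=Tu$. For $b\in\{0,\dots,J\}^d$ let $N_b:=\|M_b(u^2)\|_\infty^{1/2}$. We claim that

$$N_b\lesssim\|g\|_\infty+\max_{b'\le b,\ b'\ne b}N_{b'},\tag{5.6}$$

where the order is coordinatewise and an empty maximum is zero. Write $u=u'+u''$, with $u'=\sum_{a\ge b}\Delta_au$.

The function $u''$ is a signed sum of boundedly many $E_eu$ with $e\not\ge b$. For these, the coordinatewise minimum $e\wedge b$ differs from $b$, and

$$M_b(|E_eu|^2)\lesssim M_bM_e(u^2)=M_{e\wedge b}(u^2)\le N_{e\wedge b}^2.$$

So $u''$ contributes at most a constant times the maximum in (5.6).

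Next let $I$ be a box of shape $b$. Multiplication by $\chi_I$ preserves $\operatorname{Ran}E_a$ for $a\ge b$, so $\chi_Iu'\in V_j$. Testing $Tu=g$ against this function gives

$$\int_Iw\,(u')^2\,dx=\int_I(g-wu'')u'\,dx.$$

Therefore $\|u'\|_{L_2(I)}\lesssim\|g\|_{L_2(I)}+\|u''\|_{L_2(I)}$, which proves (5.6).

After at most $dJ+1$ steps of induction we have $N_b\lesssim\|g\|_\infty$ for $b=(J,\dots,J)$. On boxes of that shape $u$ is a polynomial, so $\|u\|_\infty\lesssim N_b$. □

**Lemma 5.3** *Fix $1<p\le2$. Outside an event of probability $O(m^{-\beta})$, the spectrum of $G$ lies in $[(2C_0)^{-1},2C_0]$, and $\|Y^{-1}u\|_p\lesssim\|u\|_p$ for all $u\in V$.*

**Proof:** Let $k(x,x')$ be the kernel of $P_J$. Then $G$ is the average of the independent positive operators $k(x_i,\cdot)\otimes k(x_i,\cdot)$. They have norm $k(x_i,x_i)\lesssim m^{1-\delta}$ and mean $\bar G:u\mapsto P_J(\omega u)$, whose spectrum lies in $[C_0^{-1},C_0]$. For such an average the matrix Bernstein inequality [16] states that

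$$\mathbb P\{\|G-\bar G\|_{2\to2}>v\}\le2\dim V\,\exp(-cm^\delta v^2),\qquad0<v\le1.$$

We take $v=m^{-\delta/3}$, which proves the first assertion.

By Chernoff's bound, outside an event of probability $O(me^{-cm^\delta})$, every box $I$ of shape $a$ with $|a|\le J$ satisfies $\rho_m(I)\le2C_0|I|$. Then $\int|k(x,x')|\,d\rho_m(x')\lesssim1$ for all $x$. Thus the symmetric operator $(G-\bar G)P_J$ is bounded on $L_\infty$ and on $L_1$. Interpolation with its $L_2$ bound shows that its $L_p$ norm tends to zero, uniformly on these events.

Consequently, $P_jG_t$ on $V_j$ is a vanishing perturbation in $L_p$ of the operator in Lemma 5.2 with $w=1-t+t\omega$. Its inverse is therefore bounded in $L_p$, uniformly in $t$ and $j$. So are $Q_j=(P_jG_t|_{V_j})^{-1}P_jG_t$, $Z$ and $H$. Since $(Y(t)^{-1})'=Y(t)^{-1}H(t)$, Gronwall's inequality gives the second assertion. □

### 5.3 The Error Estimate

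We write $r=r(s)$ and $p_s=2/(2s+1)=2-2r$.

**Lemma 5.4** *For $f\in\Theta^s$ and $p_s<p\le2$, one has $\|\Delta_af\|_p^p\lesssim q^{(d-|a|)r}$, uniformly in $a\in\mathbb N_0^d$.*

**Proof:** Consider a monomial restricted to a dyadic box $I$. If for some $i$ with $a_i\ge1$ the $i$-th side of $I$ is at least $q^{1-a_i}$, then $\Delta_a$ annihilates it. Otherwise its image is supported in the parent box containing $I$. Thus

$$S\in\mathcal S_\Lambda^K\quad\Longrightarrow\quad\Delta_aS\text{ is supported in at most }\#\Lambda\text{ parent boxes}.\tag{5.7}$$

Put $v=q^{d-|a|}$. By (5.7) and Chebyshev's inequality, for all $N\ge1$,

$$|\{|\Delta_af|>\lambda\}|\lesssim Nv+N^{-2s}\lambda^{-2}.$$

Since $\|\Delta_af\|_\infty\lesssim1$, only $\lambda\lesssim1$ matters. If $v\lambda^2\le1$, the choice $N=\lceil(v\lambda^2)^{-1/(2s+1)}\rceil$ bounds the measure by $Cv^r\lambda^{-p_s}$. If $v\lambda^2>1$ the same bound is trivial, because $v^r\lambda^{-p_s}\ge\lambda^{-2}\gtrsim1$. Integration against $p\lambda^{p-1}d\lambda$ completes the proof. □

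**Proof of Theorem 5.1:** Write $f=f_\rho$ and $g=f-P_Jf$. Summing Lemma 5.4 with $p=2$ over $|a|>J$ gives $\|g\|^2\lesssim q^dm^{-r+\delta}$. Since $g$ is bounded, Bernstein's inequality gives

$$\|g\|^2+\|g\|_m^2\lesssim q^dm^{-r+\delta}\tag{5.8}$$

outside an event of probability $O(m^{-\beta})$.

Let $c_k=\langle f,\varphi_k\rangle_m$. By Hoeffding's inequality conditional on $\mathbf x$, we have $|c_k(\mathbf z)-c_k|\le\frac12\tau_m\|\varphi_k\|_m$ for all $k$, outside an event of probability at most $2m\exp(-(\log m)^2/8)$. We exclude these events and that of Lemma 5.3.

The thresholded coefficients then differ from $c_k$ by at most a constant times $\min\{|c_k|,\tau_m\}$. Furthermore, $\sum c_k\tilde\varphi_k-P_Jf$ is the empirical projection of $g$ onto $V$, and the norms $\|\cdot\|$ and $\|\cdot\|_m$ are equivalent on $V$. Hence

$$\|f-f_{\mathbf z}\|^2+\|f-f_{\mathbf z}\|_m^2\lesssim(\log m)^2\,\mathcal I(c)+q^dm^{-r+\delta},\qquad\mathcal I(c):=\sum_k\min\{c_k^2,1/m\}.\tag{5.9}$$

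Note that $\sqrt{\mathcal I}$ is subadditive.

In case (i), (5.5) gives

$$c_k=\sum_{|a|\le J}(Y^{-1}\Delta_af,h_k)+\langle g,\varphi_k\rangle_m.$$

The last sequence contributes at most $\|g\|_m^2$. There are boundedly many others, so it suffices to treat one $a$.

Let $p_0=\max\{1,p_s\}$, and fix $p\in(p_0,2)$ with $p\le p_0+\delta$. Put $j=|a|$ and $u=q^j/m\in[1/m,1]$. Since $Y^{-1}\Delta_af\in V_j$, its contribution to $\mathcal I$ is $\lesssim u$. We also have $\min\{c^2,1/m\}\le m^{p/2-1}|c|^p$. By (5.3) and Lemmas 5.3 and 5.4, the contribution is therefore at most a constant times

$$\min\{u,\ q^{2d}u^{1-p/2}(um)^{-r}\}\le q^{2d}m^\delta\min\{u,\ u^{\min\{r,1/2\}-r}m^{-r}\}.$$

If $s\le1/2$, the last minimum is at most $m^{-r}$. If $s>1/2$, one entry increases with $u$ and the other decreases. They meet at $u=m^{-2r/(1+2r)}=m^{-r^*(s)}$. Since $q^{2d}m^\delta(\log m)^2\lesssim m^\varepsilon$, (5.9) proves (i).

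In case (ii), take $N=\lceil m^{1/(2s+1)}\rceil$ and an approximant $S$ on at most $N$ cells with $\|f-S\|\le2N^{-s}$. Then

$$c_k=(S,h_k)+(f-S,h_k)+\langle g,\varphi_k\rangle_m.$$

By (5.7), the first sequence has $\lesssim Nq^d$ nonzero entries. The other two have squared $\ell_2$ norms $\lesssim N^{-2s}$ and $\lesssim\|g\|_m^2$. Now (5.8) and (5.9) prove (ii). □

## 6 The Case of Arbitrary Marginals

Theorem 5.1(ii) might suggest that orthogonality is the only difficulty. In the distribution-free setting this is not so. The next result uses only a lower frame bound.

**Theorem 6.1** *Let $s>1/2$, $0<\varepsilon\le1$ and $d\ge24\lceil2/\varepsilon\rceil^2+1$. For every large $m$ there is a finitely supported marginal $\rho_X$ with the following properties.*

*(i) Every countable system $\Phi\subset L_2(\rho_X)$ with $\sum_k\langle g,\varphi_k\rangle^2\ge\Gamma^{-1}\|g\|^2$ for all $g$ satisfies*

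$$\sup_{f\in\Theta_0^s}\mathcal R_m(f,\Phi,\rho_X)\ge c\,\Gamma^{-1}m^{-r^*(s)-\varepsilon}.$$

*(ii) Every $\Gamma$-stable shrinkage estimator satisfies*

$$\sup_{f\in\Theta_0^s}\mathbb E\|f-f_{\mathbf z}\|_m^2\ge c\,\Gamma^{-2}m^{-r^*(s)-\varepsilon}.$$

*Here $c=c(s,\varepsilon)>0$.*

The proof rests on an uncertainty principle for a single vector. Put $T=\lceil2/\varepsilon\rceil$ and $L=24T^2$. Let $D=2^b$, where $b$ is a multiple of $T$, and let $q=D^{1/T}$.

We consider maps $h_0,\dots,h_L$ from $\{1,\dots,D\}$ to $[0,1)$, with $h_0(i)=(i-1)/D$. Let $\mathcal J$ consist of the pair $(0,D)$ and the pairs $(\ell,P)$ with $1\le\ell\le L$ and $P\in\{q^2,\dots,q^T\}$. For $(\ell,P)\in\mathcal J$ and $v\in\mathbb R^D$ define

$$C_{\ell,P}(v,t):=\frac1P\sum_I\min\Big\{\frac PD\,v(I)^2,\ t^2\Big\},\qquad v(I):=\sum_{i:\,h_\ell(i)\in I}v_i,$$

where $I$ runs over the dyadic intervals of length $1/P$.

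**Lemma 6.2** *For large $b$, the maps $h_1,\dots,h_L$ can be chosen so that:*

*(a) for $(\ell,P)\in\mathcal J$, each dyadic interval of length $1/P$ contains $h_\ell(i)$ for at most $6bD/P$ indices $i$;*

*(b) for all $v\in\mathbb R^D$ and $t\ge\|v\|_{\ell_2}/D$,*

$$\max_{(\ell,P)\in\mathcal J}C_{\ell,P}(v,t)\ge\frac{\|v\|_{\ell_2}^2}{4T^2q^4D^2}.$$

**Proof:** Choose the values $h_\ell(i)$, $\ell\ge1$, independently and uniformly. By Chernoff's bound a given interval violates (a) with probability at most $2^{-6b}$. So (a) holds with probability tending to one.

Fix $k=q^u$ with $1\le u<T$, and let $P=qk$. For a set $S$ of at most $2k$ indices, call $(\ell,i)$, with $\ell\ge1$ and $i\in S$, a *repeat* if $h_\ell(i)$ shares its interval of length $1/P$ with $h_\ell(i')$ for some smaller $i'\in S$. When the values are exposed in order, each pair is a repeat with conditional probability at most $2/q$. The probability of more than $2T\#S$ repeats is thus at most

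$$2^{L\#S}(2/q)^{2T\#S}=(2^{L+2T}D^{-2})^{\#S}.$$

The sum over all nonempty $S$ and all $u$ tends to zero. We fix maps for which (a) holds and no such $S$ has more than $2T\#S$ repeats.

We turn to (b), with $v\ne0$. Each $C_{\ell,P}(v,t)$ is nondecreasing in $t$, while $C_{\ell,P}(v,t)/t^2$ is nonincreasing. Since $\|v\|_{\ell_2}\le\|v\|_{\ell_1}$, it suffices to find a pair with $C_{\ell,P}(v,t)\ge t^2/(4T^2q^4)$ at $t=\|v\|_{\ell_1}/D$. Normalize so that $\|v\|_{\ell_1}=1$. The number of repeats in a set does not depend on the ordering, so we may relabel to have $|v_1|\ge|v_2|\ge\cdots$.

For some $1\le u\le T$, the band $q^{u-1}\le i\le q^u$ carries $\ell_1$ mass at least $1/T$. Put $k=q^u$ and $\lambda=q/k$. Entries in the band are at most $\lambda$ in modulus. We claim that there is $(\ell,P)\in\mathcal J$ with

$$1\le\lambda P\le q^2,\qquad\sum_I\min\{|v(I)|,\lambda\}\ge\frac1{2T}.\tag{6.1}$$

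If $u=T$, the pair $(0,D)$ works.

If $u<T$, take $P=qk$. Say that $i$ *collides* under $h_\ell$ if it shares an interval with some $i'<i$, $i'\le k$. Let $c(i)$ be the number of $\ell\ge1$ under which $i$ collides. Apply the bound on repeats to the initial segments of $\{1,\dots,k\}$, and to the union of this set with each further block of at most $k$ indices. This gives $\sum_{i\le N}c(i)\le6TN$ for all $N$. Summation by parts yields $\sum c(i)|v_i|\le6T$. So for some $\ell$ the colliding indices have mass at most $6T/L=1/(4T)$.

The noncolliding indices of the band lie in distinct intervals, and every other index in those intervals collides. The sum in (6.1) is therefore at least $1/T-2/(4T)$, as claimed.

Finally let $\tau=(DP)^{-1/2}\le1/P\le\lambda$. Since $\min\{x,\tau\}\ge(\tau/\lambda)\min\{x,\lambda\}$, the Cauchy–Schwarz inequality and (6.1) give

$$C_{\ell,P}(v,1/D)=\frac PD\cdot\frac1P\sum_I\min\{v(I)^2,\tau^2\}\ge\frac PD\Big(\frac\tau{2T\lambda P}\Big)^2\ge\frac1{4T^2q^4D^2}.\qquad\square$$

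**Proof of Theorem 6.1:** Let $n=2^a$ and $b=T\lceil2sa/T\rceil$, with $a$ the smallest positive integer such that $nD^3\ge m$. Then $D\ge n^{2s}$ and $D\sim n^{2s}\sim m^{2s/(6s+1)}$. Let $\rho_X$ be uniform on the $nD$ points

$$x^{\nu,i}:=\Big(\frac{\nu-1+h_0(i)}n,\ h_1(i),\dots,h_L(i),\ 0,\dots,0\Big),\qquad1\le\nu\le n,\quad1\le i\le D.$$

We prove the bound in (i) with $\mathcal R_m$ and the frame inequality taken in $L_2(\mu)$, where $\mu$ is any probability measure on these points with all masses at most $2/(nD)$. This covers $\rho_X$. Since $m/(nD)\sim D^2$, it also covers $\rho_m$ with probability tending to one. The prior used below does not depend on $\mu$, so (ii) then follows from Lemma 2.2.

For $(\ell,P)\in\mathcal J$ and a dyadic interval $I$ of length $1/P$, define a box $B_{\nu,I}$ as follows. If $\ell=0$, restrict the first coordinate to $(\nu-1+I)/n$. If $\ell\ge1$, restrict the first coordinate to $[(\nu-1)/n,\nu/n)$ and coordinate $\ell+1$ to $I$. In both cases $B_{\nu,I}$ contains exactly the points $x^{\nu,i}$ with $h_\ell(i)\in I$. With independent uniform intervals $I_\nu$ and fair signs $\epsilon_\nu$, put

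$$F_{\ell,P}:=\sqrt{nP}\sum_{\nu=1}^n\epsilon_\nu\chi_{B_{\nu,I_\nu}},\qquad f_{\ell,P}:=\frac{\vartheta F_{\ell,P}}{\sqrt{nD}},\qquad\vartheta:=\tfrac13(b+1)^{-s-1/2}.$$

We have $|f_{\ell,P}|\le\vartheta$ and, by Lemma 6.2(a), $\|f_{\ell,P}\|^2\le6b\vartheta^2/D$. Remark 2.1, with $N_0=n(b+1)$ and $l=a+b\le2b$, gives $f_{\ell,P}\in\Theta_0^s$.

Let $e_{\nu,i}=\sqrt{nD}\,\chi_{\{x^{\nu,i}\}}$, and define $v^{k,\nu}\in\mathbb R^D$ by $v_i^{k,\nu}=\langle e_{\nu,i},\varphi_k\rangle_\mu$. Put $t_k^2=D^{-2}\sum_\nu\|v^{k,\nu}\|_{\ell_2}^2$. The $e_{\nu,i}$ are orthogonal. Their squared norms are at most $2$ and sum to $nD$. Bessel's inequality and the lower frame bound give

$$t_k^2\le\frac{2\|\varphi_k\|_\mu^2}{D^2},\qquad\sum_kt_k^2\ge\frac n{\Gamma D}.\tag{6.2}$$

Now $\langle F_{\ell,P},\varphi_k\rangle_\mu=\sum_\nu\epsilon_\nu\sqrt{P/D}\;v^{k,\nu}(I_\nu)$. By Lemma 2.3, followed by Lemma 6.2(b) for each $\nu$,

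$$\sum_{\mathcal J}\mathbb E\min\{\langle F_{\ell,P},\varphi_k\rangle_\mu^2,t_k^2\}\gtrsim\min\Big\{t_k^2,\ \sum_\nu\sum_{\mathcal J}C_{\ell,P}(v^{k,\nu},t_k)\Big\}\gtrsim q^{-4}t_k^2.$$

The first inequality in (6.2) and $nD^3\ge m$ show that $\vartheta^2t_k^2/(nD)\le\|\varphi_k\|_\mu^2/m$. Summing over $k$, we obtain

$$\sum_{\mathcal J}\mathbb E\,\mathcal R_m(f_{\ell,P},\Phi,\mu)\gtrsim\frac{\vartheta^2}{nD}\,q^{-4}\sum_kt_k^2\ge\frac{\vartheta^2}{\Gamma q^4D^2}.$$

Here $\#\mathcal J\lesssim1$, $D^2\sim m^{r^*(s)}$, $q^4\lesssim m^{4/(3T)}\le m^{2\varepsilon/3}$ and $\vartheta^2\gtrsim m^{-\varepsilon/3}$. Choosing $(\ell,P)$ uniformly in $\mathcal J$ gives the required prior. □

## 7 Scope and Open Questions

Theorems 4.1 and 5.1 determine the worst case exponent of orthogonal shrinkage under (5.1) for $s>1/2$, and show that no power of $m$ is lost for $s\le1/2$. Theorem 6.1 shows that, for each $s>1/2$ and in sufficiently high dimension, a distribution-free scheme of the form (2.2) with bounded $\Gamma$ can reach the rate (3.1) only by letting the responses influence the basis, as CART does.

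The lower bounds for estimators are stated in the empirical norm. A basis of $L_2(\rho_m)$ is determined only at the design points, and an unrestricted extension to $X$ could contain a second estimation step. The statements on ideal risk, and (4.2), are their counterparts in $L_2(\rho_X)$. We have not treated nonlinear postprocessing, such as truncation, nor have we given a fast implementation of (5.4).

Three questions about exponents are not settled here. We have not shown that $\min\{r(s),r^*(s)\}$ can be approached for every marginal. We do not claim that $r_\alpha^*(s)$ is sharp for $\alpha>0$. Finally, Theorem 6.1 needs a large dimension, and we have not determined the best exponent for stable nonorthogonal bases under general marginals in the plane.
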